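# Multiple Description Coding of Binary Markov Sources without Excess Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-description coding when the total rate equals the rate-distortion function at the central distortion, and ask whether the side decoders can profit from memory in the source. We first extend Ahlswede's no-excess-rate theorem to finite-alphabet sources with trivial tail. For binary sources of this kind under Hamming distortion, wherever the Shannon lower bound is tight, memory never lowers the side distortions, and it can raise them. Our main result is that it does neither for a mixing binary Markov chain that is positively correlated or symmetric. If the central distortion is zero, or small in an explicit sense, such a chain has exactly the side distortion region of the memoryless source with the same marginal. For positive correlation and a lossless central decoder, every interior point is achieved by splitting the source invertibly into two independent stationary processes. This last statement fails for symmetric chains with transition probability above $2\sqrt2-2$.

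## I. INTRODUCTION

Suppose that a compressed file is to be sent in two packets whose total length may not exceed that of the file. A receiver that gets both packets should lose nothing by the split. A receiver that gets only one should still recover as much of the source as possible. This is the multiple description (MD) problem *without excess rate*.

For memoryless sources the problem is well understood. Building on [1] and [2], Berger and Zhang [3] showed that for fair coin flips and a lossless central decoder, the least common error rate of the side decoders is $(\sqrt2-1)/2$. Ahlswede [4] found the region of every discrete memoryless source, and it was evaluated for binary sources in [5], [6]. For recent progress on memoryless sources with excess rate, see [7].

Less is known for sources with memory. The stationary Gaussian case is solved in [8]. For discrete ergodic sources there is a multi-letter characterization [9], and Jalali and Weissman [10] expressed the region through three entropy rates of stationary reconstruction processes. They tested their universal algorithm on a binary symmetric Markov source, and noted that its optimal performance is unknown. Apart from degenerate cases such as successive refinement, we know of no explicit MD solution for a discrete source with memory.

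The formulation of [10] suggests a question. When its three rates add up to the rate-distortion function, the two side processes have zero mutual information rate. How close to the source can two such processes be, and does memory help? One might expect that it does, since a decoder holding alternate symbols of a slowly varying source can interpolate the rest.

In this paper we extend Ahlswede's theorem to sources with trivial tail. For binary sources of this kind, at central distortions where the Shannon lower bound is tight, we deduce that memory never helps. We then solve the problem for positively correlated Markov chains and for symmetric ones, when the central distortion is zero or small. In particular, with a lossless central decoder the Berger–Zhang value $(\sqrt2-1)/2$ is optimal for the symmetric chain with *any* transition probability $0<p<1$.

The codes come from writing the central reconstruction as the AND of two independent processes. At zero central distortion this rests on a known fact, the infinite divisibility of positively correlated two-state chains; see Kendall [11] and Forsström, Gantert and Steif [12, Theorem 3.1]. At positive distortion that property can fail, and we use a randomly perturbed Poisson construction instead.

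Section II fixes notation, and Section III treats a one-bit example. Section IV gives the general theorem and its consequences. Section V treats Markov sources under block coding and under stationary coding. Section VI evaluates the results for the source of [10], and Section VII lists what remains open.

## II. NOTATION

Processes are stationary, indexed by $\mathbb Z$, and have finite alphabets. We write $X^n=(X_1,\dots,X_n)$, $\bar H$ for entropy rate and $\bar I$ for mutual information rate. Recall that
$$\bar H(\mathbf X|\mathbf Y)=\inf_n \tfrac1n H(X^n|Y^n).\tag{1}$$
Entropies are in bits, and $h$ is the binary entropy function. The operations $\oplus$ (XOR) and $\wedge$ (AND) act symbol by symbol.

A *factor* of $\mathbf X$ is a process $Y_i=f(T^i\mathbf X)$, where $T$ is the shift and $f$ is measurable. We call $\mathbf X$ a *K-source* if its tail is trivial, that is, if $I(X^m;X_{-\infty}^{-\ell})\to0$ as $\ell\to\infty$ for every $m$. Irreducible aperiodic Markov chains are K-sources, and so are all factors of K-sources [13].

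A block MD code maps $X^n$ to messages $(M_1,M_2)$. The side decoders output $Y^n(M_1)$ and $Z^n(M_2)$, and the central decoder outputs $W^n(M_1,M_2)$. Distortion is the average $d_n$ of a finite single-letter measure. The region $\mathscr R^{\rm B}$ consists of the $(R_1,R_2,D_1,D_2,D_0)$ for which there are codes, with $n\to\infty$, of rates at most $R_j+o(1)$ and expected distortions at most $D_j+o(1)$. It is closed and convex.

Let $R(D)$ be the rate-distortion function of $\mathbf X$, which is continuous. Our object is
$$\mathscr D(D_0)=\{(D_1,D_2):\ (R_1,R_2,D_1,D_2,D_0)\in\mathscr R^{\rm B}\text{ for some }R_1+R_2=R(D_0)\}.$$
By [10, Theorem 2], these are also the side distortions of the points in the stationary region of [10] whose three rates sum to $R(D_0)$.

Except in Theorem 2, the source and the reconstructions are binary, the distortion is Hamming, and $D_0<1/2$. We label the symbols so that $\pi=\Pr(X_1=1)\in[1/2,1)$, and put
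$$q=\frac{\pi-D_0}{1-2D_0},\qquad \delta_j=\frac{D_j-D_0}{1-2D_0}\quad(j=1,2).$$

## III. SIMPLE EXAMPLE

Two independent bits cannot both be very close to a third, nonconstant bit. The following bound is known ([1] for a fair bit; see also [6]). We include the proof because its equality case is used later.

**Theorem 1.** *Let $W,Y,Z$ be bits with $\Pr(W=1)=q\ge1/2$, and with $Y$ independent of $Z$. If $\Pr(W\ne Y)\le\delta_1$ and $\Pr(W\ne Z)\le\delta_2$, then*
$$\delta_1,\delta_2\ge0,\qquad (q+\delta_1)(q+\delta_2)\ge q.\tag{2}$$

*Proof.* Let $a=\Pr(Y=1)$ and $b=\Pr(Z=1)$. Since $|a-q|\le\delta_1$, we have $|a-\frac12|\le q-\frac12+\delta_1$, and similarly for $b$. Therefore
$$\delta_1+\delta_2\ge\Pr(Y\ne Z)=\tfrac12-2(a-\tfrac12)(b-\tfrac12)\ge\tfrac12-2(q-\tfrac12+\delta_1)(q-\tfrac12+\delta_2),$$
which rearranges to (2). ∎

If $W=Y\wedge Z$, then $ab=q$ and the error probabilities are
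$$(a-q,\ q/a-q),\qquad a\in[q,1].\tag{3}$$
The set (2) is convex, and each of its points dominates a point of (3).

Let $\mathscr H(\pi,D_0)$ be the set of $(D_1,D_2)$ that satisfy (2). Explicitly, $D_1,D_2\ge D_0$ and
$$(\pi+D_1-2D_0)(\pi+D_2-2D_0)\ge(\pi-D_0)(1-2D_0).$$
For $D_0\le1-\pi$, this is the region $\mathscr D(D_0)$ of the memoryless source [3], [5], [6].

## IV. MULTIPLE DESCRIPTIONS WITHOUT EXCESS RATE

The next theorem holds for all finite alphabets and distortion measures.

**Theorem 2.** *Let $\mathbf X$ be a K-source with entropy rate $\bar H$, and let $R_1,R_2\ge0$ with $R_1+R_2=R(D_0)$. Then $(R_1,R_2,D_1,D_2,D_0)\in\mathscr R^{\rm B}$ if and only if, for every $m\ge1$, there are $Y^m,Z^m,W^m$ and $Q\in\{1,\dots,7\}$, jointly distributed with $X^m$, such that:*

1. *$Q$ is independent of $X^m$, and $Y^m,Z^m$ are independent given $Q$;*
2. *the expected distortions of $Y^m,Z^m,W^m$ are at most $D_1,D_2,D_0$;*
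3. *the conditional entropies satisfy*
$$\begin{aligned}
H(X^m|Y^m,Q)&\ge m(\bar H-R_1),\\
H(X^m|Z^m,Q)&\ge m(\bar H-R_2),\\
H(X^m|Y^m,Z^m,W^m,Q)&\ge m(\bar H-R_1-R_2).
\end{aligned}$$

The proof is in Appendix A.

**Remark:** For a memoryless source, the case $m=1$ is Ahlswede's region. In [9] and [10], a particular block law or process certifies that a point is achievable. Here every single $m$ gives an *outer* bound, which is how we use the theorem next.

**Theorem 3.** *If $\mathbf X$ is a binary K-source and $R(D_0)=\bar H(\mathbf X)-h(D_0)$, then $\mathscr D(D_0)\subseteq\mathscr H(\pi,D_0)$. In particular, this always holds at $D_0=0$.*

*Proof.* Take $m=1$ in Theorem 2 and let $N=X\oplus W$. Then
$$h(D_0)\le H(N|Y,Z,W,Q)\le H(N)\le h(D_0).$$
So $N$ is Bernoulli$(D_0)$ and independent of $(Y,Z,W,Q)$. As $Q$ is independent of $X$, we get $\Pr(W=1|Q)=q$. Also $\Pr(X\ne Y)=D_0+(1-2D_0)\Pr(W\ne Y)$, and likewise for $Z$. Apply Theorem 1 for each value of $Q$, and average. ∎

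Ergodicity alone would not suffice here, since a periodic source can be described to every decoder at rate zero.

When $\pi=1/2$ and $D_0=0$, the line $D_1+D_2=1/2$ is always achievable, by time sharing between codes that leave one message empty. Memory can make this trivial scheme nearly optimal.

**Theorem 4.** *For every $k\ge2$ and $0<\epsilon<1$, there is a binary Markov source of order $k$, with positive transition probabilities and $\pi=1/2$, such that $D_1+D_2\ge\frac12-2^{-k/2}-\epsilon$ on $\mathscr D(0)$.*

*Proof.* Let $m=2^k-1$. Generate $\mathbf X$ by a maximal-length linear feedback shift register of length $k$, whose feedback bit is inverted independently with probability $\epsilon/(2m)$. Its stationary $k$-blocks are uniform. Let $C$ be the noiseless continuation of $X^k$ to length $m$. Then $\Pr(C\ne X^m)\le\epsilon/2$, and $C$ is uniform on $2^k$ words at mutual distance $2^{k-1}$.

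In $\pm1$ notation, these words become an orthogonal basis when a coordinate $+1$ is appended. For a word $y$, put $\hat y(c)=1-2d_m(y,c)$. Parseval's identity gives $\sum_c\hat y(c)^2=2^k/m\le2$.

Take the variables of Theorem 2 and condition on $Q$. Independence and two applications of the Cauchy–Schwarz inequality give
$$\mathrm E[\hat Y(C)\hat Z(C)]\le\sum_c2^{-k/2}\big(\mathrm E\hat Y(c)^2\ \mathrm E\hat Z(c)^2\big)^{1/2}\le2\cdot2^{-k/2}.$$
Since $(1-\hat Y(C))(1-\hat Z(C))\ge0$, we have
$$d_m(C,Y^m)+d_m(C,Z^m)\ge\tfrac12-\tfrac12\hat Y(C)\hat Z(C).$$
Take expectations, and replace $C$ by $X^m$ at a cost of at most $\epsilon$. ∎

## V. MARKOV SOURCES

Let $\mathbf X$ now be a first-order binary Markov chain with correlation coefficient
$$\lambda=\Pr(X_2=1|X_1=1)-\Pr(X_2=1|X_1=0).$$
The symmetric chain with transition probability $p$ has $\pi=1/2$ and $\lambda=1-2p$.

### A. Block coding:

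Put $\mu=2\pi-1$ and $\kappa=\ln(1/|\lambda|)$, and define $\beta\ge0$ by $\cosh\beta=1/(1-2D_0)$. When $e^{-\beta}>\mu$, let
$$w=\ln\frac{e^{\beta}-\mu}{e^{-\beta}-\mu},\qquad \Gamma=\Big(1-\frac w\kappa\Big)^2\ln\frac{2\cosh\beta}{e^\beta+\mu}.$$
Our smallness condition on $D_0$ is
$$e^{-\beta}>\mu,\qquad w<\kappa,\qquad \Gamma\ge\tfrac12\ln(1/q).\tag{4}$$
At $D_0=0$ we have $w=0$ and $\Gamma=\ln(1/q)$. Hence (4) holds on an interval $[0,D^*]$ with $D^*>0$.

**Theorem 5.** *Suppose that $0<\lambda<1$, or that $\pi=1/2$ and $0<|\lambda|<1$. If $D_0$ satisfies (4), then*
$$\mathscr D(D_0)=\mathscr H(\pi,D_0).$$
*In particular, $\mathscr D(0)=\{D_1,D_2\ge0:\ (\pi+D_1)(\pi+D_2)\ge\pi\}$.*

Appendix B proves this for $\lambda>0$ by constructing independent processes $\mathbf Y,\mathbf Z,\mathbf N$, with $\mathbf N$ i.i.d. Bernoulli$(D_0)$, such that
$$\mathbf X\overset{d}{=}\mathbf W\oplus\mathbf N,\qquad \mathbf W=\mathbf Y\wedge\mathbf Z.\tag{5}$$

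**Remark:** For $D_0>0$, the results of [11], [12] do not give (5). For the symmetric chain, with $\theta=\cosh\beta$, the first relation in (5) forces
$$\mathrm E[W_1W_2W_3]\,\mathrm E[W_2]-\mathrm E[W_1W_2]\,\mathrm E[W_2W_3]=\lambda^2\theta^2(1-\theta^2)/16<0.$$
This quantity is nonnegative whenever the zeros of $\mathbf W$ are the union of a Poisson collection of sets [12, Theorem 2.4].

**Remark:** For $\pi>1/2$, the sign condition on $\lambda$ cannot simply be dropped. Suppose that $\mathscr D(0)$ contains a point with $D_1,D_2>0$ and $(\pi+D_1)(\pi+D_2)=\pi$, and take $m=2$ in Theorem 2. By strict convexity, the error probabilities equal $(D_1,D_2)$ at both positions and for every value of $Q$. Equality in Theorem 1 then forces $\Pr(Y_i=1|Q)=\pi+D_1$, so $Y_i\ge X_i$. Likewise $Z_i\ge X_i$. Thus
$$\Pr(X_1=X_2=0)\ge\Pr(Y_1=Z_2=0)=(1-\pi-D_1)(1-\pi-D_2)>0,$$
which fails for a chain that never emits two consecutive zeros.

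### B. Stationary coding:

The stationary codes of [10] are allowed a slack $\epsilon$ in every rate, and their reconstructions need not be functions of the source. We now remove both allowances, with a lossless central decoder.

**Theorem 6.**

*(a) Let $\mathbf X$ be a binary Markov chain with $0\le\lambda<1$. Let $D_1,D_2>0$ and $(\pi+D_1)(\pi+D_2)>\pi$. Then $\mathbf X$ has independent binary factors $\mathbf Y,\mathbf Z$ such that $\mathbf X$ is a factor of $(\mathbf Y,\mathbf Z)$ and*
$$\Pr(X_1\ne Y_1)<D_1,\qquad\Pr(X_1\ne Z_1)<D_2.$$
*In particular, $\bar H(\mathbf Y)+\bar H(\mathbf Z)=\bar H(\mathbf X)$, and the third rate $\bar H(\mathbf X|\mathbf Y,\mathbf Z)$ is zero.*

*(b) Let $\mathbf Y,\mathbf Z$ be binary factors of a binary K-source $\mathbf X$, with*
$$\bar H(\mathbf Y)+\bar H(\mathbf Z)+\bar H(\mathbf X|\mathbf Y,\mathbf Z)=\bar H(\mathbf X).$$
*Then $\mathbf Y$ and $\mathbf Z$ are independent, and*
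$$\Pr(X_1\ne Y_1)+\Pr(X_1\ne Z_1)\ge\tfrac12\Pr(X_1\ne X_2).$$

The proof is in Appendix C.

**Remark:** For every symmetric chain with $0<p<1$, block codes reach $D_1+D_2=\sqrt2-1$. Exact stationary codes approach this value when $p\le1/2$. But they always obey $D_1+D_2\ge p/2$, so they stay bounded away from it when $p>2\sqrt2-2$. A block code can invert alternate symbols, whereas independent factors cannot agree on which symbols to invert. The loss resembles that of time sharing in asynchronous multiple access [14].

## VI. NUMERICAL RESULTS

The source simulated in [10] is the symmetric chain with $p=0.2$, whose entropy rate is $0.722$. Sending the even symbols in one message and the odd symbols in the other gives side distortions $0.1$, at total rate $h(0.32)=0.904$. By Theorem 5, the least common side distortion at total rate $0.722$ is $(\sqrt2-1)/2\approx0.207$. By symmetry and convexity, it is achieved at $R_1=R_2=0.361$.

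At $D_0=10^{-3}$ we have $\kappa=0.511$, $\beta=0.0633$ and $\Gamma=0.357>\frac12\ln2$. So (4) holds, and the whole region $\mathscr D(D_0)$ is determined, for all $D_0\le10^{-3}$.

For symmetric chains with $p<1/2$, the inequality $w<\kappa$ says exactly that $D_0$ is below Gray's critical distortion [15],
$$D_c=\tfrac12\Big(1-\sqrt{1-p^2/(1-p)^2}\Big),$$
which here is $0.0159$. For every $D_0<D_c$, Appendix B still achieves the two end arcs of (3) on which $\max(a,q/a)\ge e^{-\Gamma}$.

The experiments in [10] use excess rate, so their operating points lie outside the regime solved here.

## VII. FUTURE DIRECTIONS

We have not determined the middle of the boundary when $D_0$ is below $D_c$ but violates (4). We have also not evaluated which rate splits $(R_1,R_2)$ go with a given boundary point. For exact stationary codes, it is open whether the boundary in Theorem 6(a) is attained, and for which $p\in(1/2,\,2\sqrt2-2]$ they match block codes.

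## APPENDIX A: PROOF OF THEOREM 2

*Converse.* Fix $m$, and write $X_{[j]}=X_{(j-1)m+1}^{jm}$. For a K-source,
$$\gamma_\ell=I(X_{[0]};X_{[-\ell]},X_{[-2\ell]},\dots)\to0.$$
For any random variable $U$,
$$\sum_{j=1}^k I(X_{[j]};U)\le k\gamma_\ell+\ell\, I(X^{km};U).\tag{A-1}$$
Indeed, let $P_j$ consist of the blocks $X_{[j-\ell]},X_{[j-2\ell]},\dots$ that have positive index. Then $I(X_{[j]};U)\le\gamma_\ell+I(X_{[j]};U|P_j)$, and the chain rule applies along each residue class modulo $\ell$.

Take codes achieving the given point, and let $k=\lfloor n/m\rfloor$. Since $H(M_1,M_2)\ge I(X^n;W^n)\ge nR(D_0)-o(n)$, we have
$$I(Y^n;Z^n)\le I(M_1;M_2)=o(n).$$
Choose positive integers $r_n=o(n)$ with $I(Y^n;Z^n)=o(r_n)$.

We use wringing, as in [4]. Let $J,J_1,J_2,\dots$ be uniform on $\{1,\dots,k\}$, independent of each other and of the source. Put $U_s=(J_t,Y_{[J_t]},Z_{[J_t]})_{t\le s}$. The chain rule gives
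$$I(Y^n;Z^n|U_s)\ge I(Y_{[J]};Z_{[J]}|U_s,J)+I(Y^n;Z^n|U_{s+1}).$$
Summing over $0\le s<r_n$, we find an $s<r_n$ for which $Q=(U_s,J)$ satisfies
$$I(Y_{[J]};Z_{[J]}|Q)\to0.\tag{A-2}$$

Apart from independent indices, $U_s$ contains only $2ms=o(n)$ symbols, so $I(X^n;U_s)=o(n)$. By stationarity, $I(X_{[J]};Q)=\frac1k\sum_jI(X_{[j]};U_s)$. Letting first $n$ and then $\ell$ tend to infinity in (A-1) gives
$$I(X_{[J]};Q)\to0.\tag{A-3}$$
Moreover,
$$H(X_{[J]}|Y_{[J]},Q)\ge\tfrac1kH(X^{km}|M_1,U_s)\ge m(\bar H-R_1)-o(1).$$
The same argument with $M_2$, and with $(M_1,M_2)$, gives the other two inequalities of condition 3 up to $o(1)$. Condition 2 also holds up to $o(1)$.

The conditional law of $(X_{[J]},Y_{[J]},Z_{[J]},W_{[J]})$ given $Q$ is a random point of a fixed simplex. Pass to a subsequence along which it converges in distribution. By (A-2) and (A-3), the limit is carried by the compact set of laws with source marginal $P_{X^m}$ and independent side reconstructions. The three distortions and three conditional entropies are continuous on the simplex, so their limiting averages satisfy conditions 2 and 3 exactly. By Carathéodory's theorem, seven such laws reproduce these six averages.

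*Achievability.* We use the one-shot theorem of Li and El Gamal [16, Theorem 3]. Let $S,Q,Y,Z,W$ be finite random variables, and let
$$\eta=\log\big(I(S;Y,Z,W,Q)+I(Y;Z|Q)+1\big)+7.$$
There is a variable-length MD code for $S$, with a randomized encoder, whose expected distortions are at most those of $Y,Z,W$ and whose expected lengths are at most $L_1,L_2$, provided that
$$L_1\ge I(S;Y,Q)+2\eta,\qquad L_2\ge I(S;Z,Q)+2\eta,$$
$$L_1+L_2\ge I(S;Y,Z,W|Q)+2I(S;Q)+I(Y;Z|Q)+5\eta.$$

Apply this with $S=X^m$. Conditions 1 and 3 permit
$$L_j=mR_j+\big(H(X^m)-m\bar H\big)+3\eta=mR_j+o(m).$$
Prefix each description with its length, at an expected cost of $O(\log m)$ bits.

Fix the encoder's randomness and code consecutive $m$-blocks. These blocks form an ergodic process, so the total lengths concentrate, and the result is a point of $\mathscr R^{\rm B}$. Average over the randomness and let $m\to\infty$. Since $\mathscr R^{\rm B}$ is closed and convex, it contains the required point. ∎

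## APPENDIX B: PROOF OF THEOREM 5

Inverting alternate symbols of a symmetric chain changes $\lambda$ to $-\lambda$, and changes neither $\mathscr R^{\rm B}$ nor $R(D)$. We may therefore assume $\lambda>0$.

*Construction of the central process.* Let $\phi(s)=\ln(1+e^{-s})$, so that $\phi''(s)=e^s/(1+e^s)^2$. Let $\Pi$ be a Poisson process in the plane with intensity $\nu(dx\,dy)=\phi''(y-x)\,dx\,dy$. Integrating twice, we find that the quadrant $\Omega(l,r)=\{x\le l,\ y\ge r\}$ has measure $\phi(r-l)$.

Let the $\xi_i$ be i.i.d., equal to $\pm\beta$ with equal probabilities, and independent of $\Pi$. Define
$$l_i=\kappa i+\ln(e^{\xi_i}-\mu),\qquad r_i=\kappa i+\ln(e^{\xi_i}+\mu),\qquad \Omega_i=\Omega(l_i,r_i).$$
Set $W_i=1$ if $\Omega_i$ contains no point of $\Pi$, and $W_i=0$ otherwise.

Write $l_i^\pm,r_i^\pm$ for the values at $\xi_i=\pm\beta$. Since $\mu\ge0$,
$$r_i^+-r_i^-\le l_i^+-l_i^-=w<\kappa.$$
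So $l_i$ and $r_i$ increase with $i$, and each point of the plane lies in $\Omega_i$ for an interval of indices $i$. For $i_1<\dots<i_t$, the measure of $\bigcup_s\Omega_{i_s}$ is therefore the sum of the measures minus those of the consecutive intersections $\Omega(l_{i_s},r_{i_{s+1}})$. This gives
$$\mathrm E\Big[\prod_{s=1}^tW_{i_s}\,\Big|\,\xi\Big]=\prod_{s=1}^t\frac{e^{\xi_{i_s}}+\mu}{2e^{\xi_{i_s}}}\ \prod_{s=1}^{t-1}\Big(1+\lambda^{i_{s+1}-i_s}\,\frac{e^{\xi_{i_s}}-\mu}{e^{\xi_{i_{s+1}}}+\mu}\Big).$$
The right side is the upper left entry of $G_{i_1}\Lambda^{i_2-i_1}G_{i_2}\cdots G_{i_t}$, where
$$\Lambda=\begin{pmatrix}1&0\\0&\lambda\end{pmatrix},\qquad G_i=\frac{e^{-\xi_i}}2\begin{pmatrix}e^{\xi_i}+\mu\\1\end{pmatrix}\begin{pmatrix}1&e^{\xi_i}-\mu\end{pmatrix}.$$
The matrices $G_i$ are independent. With $\theta=\cosh\beta$,
$$\mathrm EG_i=\tfrac12(I+\theta S),\qquad S=\begin{pmatrix}\mu&1-\mu^2\\1&-\mu\end{pmatrix}.$$

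Now let $\sigma=2X-1$, and use the basis $(1,\sigma-\mu)$ for functions of one source symbol. In this basis $\Lambda$ is the transition operator of the chain, $S$ is multiplication by $\sigma$, and expectation reads off the first coordinate. Since $(1+\theta\sigma)/2=(X-D_0)/(1-2D_0)$, we obtain
$$\mathrm E\prod_{i\in F}W_i=\mathrm E\prod_{i\in F}\frac{X_i-D_0}{1-2D_0}\qquad\text{for every finite }F\subset\mathbb Z.\tag{B-1}$$

Let $\mathbf N$ be i.i.d. Bernoulli$(D_0)$ and independent of everything else. Expanding the product and using (B-1),
$$\mathrm E\prod_{i\in F}(W_i\oplus N_i)=\mathrm E\prod_{i\in F}\big(D_0+(1-2D_0)W_i\big)=\mathrm E\prod_{i\in F}X_i.$$
These moments determine a binary process, so we may take $\mathbf X=\mathbf W\oplus\mathbf N$. Hence $\mathbf W$ attains the Shannon lower bound, and $R(D_0)=\bar H(\mathbf X)-h(D_0)$. Theorem 3 now gives $\mathscr D(D_0)\subseteq\mathscr H(\pi,D_0)$.

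*Splitting the central process.* Call a point $(x,y)$ *safe* if $x\notin[l_i^-,l_i^+]$ and $y\notin[r_i^-,r_i^+]$ for all $i$. Whether a safe point lies in $\Omega_i$ does not depend on $\xi$. The safe part of $\Omega_0$ is the safe part of $\Omega(l_0^-,r_0^+)$; let $V$ be its measure.

In the coordinates $u=l_0^--x\ge0$ and $v=y-r_0^+\ge0$, the density on this quadrant is $\phi''(s_0+u+v)$, where $s_0=r_0^+-l_0^-\ge0$. It decreases in both coordinates. In either coordinate, the unsafe values occupy a final segment, of length at most $w$, of each period $(j\kappa,(j+1)\kappa]$. Integrating one coordinate at a time gives
$$V\ge(1-w/\kappa)^2\,\phi(s_0)=\Gamma.$$

Color each safe point of $\Pi$ red, independently with probability $\tau$, and color all remaining points blue. Set $Y_i=1$ if $\Omega_i$ has no red point, and $Z_i=1$ if it has no blue point. Then $\mathbf W=\mathbf Y\wedge\mathbf Z$.

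The process $\mathbf Y$ depends only on the red points, while $\mathbf Z$ depends only on the blue points and $\xi$. So they are independent. They are jointly stationary and ergodic, being a factor of the i.i.d. sequence formed by $\xi_i$ and the colored points in $\{\kappa i\le x<\kappa(i+1)\}$, translated by $-(\kappa i,\kappa i)$.

We have $a=\Pr(Y_1=1)=e^{-\tau V}$, and $\Pr(W_1=1)=q$ by (B-1). Thus $\mathbf Y$ and $\mathbf Z$ differ from $\mathbf W$ with the probabilities (3). As $\tau$ varies, $a$ covers $[e^{-\Gamma},1]$, which contains $[\sqrt q,1]$ by the last inequality in (4). That inequality is used nowhere else. Exchanging $\mathbf Y$ and $\mathbf Z$ covers $[q,\sqrt q]$.

*Rates.* By independence,
$$\bar I(\mathbf X;\mathbf Y)+\bar I(\mathbf X;\mathbf Z)\le\bar I(\mathbf X;\mathbf Y,\mathbf Z)=R(D_0).$$
Choose $R_1\ge\bar I(\mathbf X;\mathbf Y)$ and $R_2\ge\bar I(\mathbf X;\mathbf Z)$ with sum $R(D_0)$. By (1), and because $H(X^m|Y^m,Z^m,W^m)=mh(D_0)$, the $m$-blocks of these processes satisfy Theorem 2 with constant $Q$. The corresponding $(\delta_1,\delta_2)$ is (3). Hence $\mathscr H(\pi,D_0)\subseteq\mathscr D(D_0)$. ∎

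## APPENDIX C: PROOF OF THEOREM 6

A *B-process* is a factor of an i.i.d. process, and a *joining* is a stationary coupling. Processes are *weakly close* if their laws on a long fixed block are close. We use three facts from Ornstein theory.

- **F1** [17], [18]. Irreducible aperiodic finite Markov chains are B-processes. So are factors of B-processes and independent pairs of them. An independent pair formed by a B-process and an ergodic process is ergodic.
- **F2** [17], [18]. Let $\mathbf X$ be a B-process and $\gamma>0$. Every ergodic $\mathbf X'$ that is close enough to $\mathbf X$, both weakly and in entropy rate, has a joining with $\mathbf X$ in which $\Pr(X_1\ne X_1')<\gamma$.
- **F3** [19]. For two B-processes of equal entropy rate, the joinings in which each is a factor of the other are weakly dense among the ergodic joinings. This is the Burton–Rothstein form of Ornstein's isomorphism theorem.

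The following lemma is a stationary version of channel resolvability [20].

**Lemma 1.** *Let $\mathbf A,\mathbf B$ be independent, jointly ergodic binary processes, let $\mathbf C=\mathbf A\wedge\mathbf B$, and let $R,\epsilon>0$. There is a B-process $\mathbf A'$, independent of $\mathbf B$ and as weakly close to $\mathbf A$ as desired, such that $\bar H(\mathbf A')\le R$ and*
$$\bar H(\mathbf A'\wedge\mathbf B)\ge\bar H(\mathbf C)-\big(\bar I(\mathbf A;\mathbf C)-R\big)^+-\epsilon.$$

*Proof.* Draw a codebook $\mathcal C$ of $L=\lfloor2^{nR-1}\rfloor$ independent copies $a_1,\dots,a_L$ of $A^n$, and a uniform index $J$. Then $a_J\wedge B^n$ is distributed as $C^n$. Let $\imath(a;c)=\log[P_{C^n|A^n}(c|a)/P_{C^n}(c)]$. Jensen's inequality, applied to the unselected codewords, gives
$$I(\mathcal C;a_J\wedge B^n)=\mathrm E\log\frac1L\sum_{j}2^{\imath(a_j;\,a_J\wedge B^n)}\le\mathrm E\log\Big(1+\frac{2^{\imath(A^n;C^n)}}L\Big).$$
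By the Shannon–McMillan theorem, $\imath(A^n;C^n)/n\to\bar I(\mathbf A;\mathbf C)$ in $L^1$. So, on average over codebooks,
$$\tfrac1nH(a_J\wedge B^n)\ge\bar H(\mathbf C)-\big(\bar I(\mathbf A;\mathbf C)-R\big)^+-o(1).\tag{C-1}$$
For any fixed block length, the block frequencies averaged over the codebook converge in probability to those of $\mathbf A$, by the ergodic theorem. The left side of (C-1) is at most 1. We can therefore fix a codebook that has nearly the right frequencies and satisfies (C-1).

Concatenate independent uniformly chosen codewords, and follow each by an extra 0 with probability $1/2$. Let $\mathbf A'$ be the stationary version. It is a function of an irreducible finite chain with cycles of lengths $n$ and $n+1$, so it is a B-process. For large $n$ it is weakly close to $\mathbf A$, and $\bar H(\mathbf A')\le(\log L+1)/n\le R$.

To bound the entropy of $\mathbf A'\wedge\mathbf B$ from below, condition on the codeword positions. For each codeword, condition also on all earlier symbols of $\mathbf A'$ and $\mathbf B$. Each codeword then contributes at least
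$$H(a_J\wedge B^n)-I(B^n;B_{-\infty}^0).$$
The last term equals $H(B^n)-n\bar H(\mathbf B)=o(n)$. There are at least $1/(n+1)$ codewords per symbol, so (C-1) finishes the proof. ∎

*Proof of (a).* Choose $a\in(\pi,1)$ with $a<\pi+D_1$ and $\pi/a<\pi+D_2$. Appendix B with $D_0=0$ provides independent, jointly ergodic $\mathbf A,\mathbf B$ such that $\mathbf X=\mathbf A\wedge\mathbf B$, with densities of ones $a$ and $\pi/a$. If $\lambda=0$, take them i.i.d.

Fix a small $\gamma>0$, and then a much smaller $\epsilon>0$. Choose $R_1,R_2>0$ with
$$R_1+R_2=\bar H(\mathbf X),\qquad R_1\ge\bar I(\mathbf A;\mathbf X)-\epsilon,\qquad R_2\ge\bar H(\mathbf X|\mathbf A)-\epsilon.$$
Lemma 1 at rate $R_1$ gives $\mathbf A'$ such that $\mathbf C'=\mathbf A'\wedge\mathbf B$ has entropy rate at least $\bar H(\mathbf X)-2\epsilon$. By (1), conditional entropy rate is weakly upper semicontinuous. Using also the independence of $\mathbf A'$ and $\mathbf B$, we can arrange that
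$$\bar I(\mathbf B;\mathbf C')\le\bar H(\mathbf C'|\mathbf A')\le\bar H(\mathbf X|\mathbf A)+\epsilon\le R_2+2\epsilon.$$
Apply Lemma 1 again, to the pair $(\mathbf B,\mathbf A')$ at rate $R_2$. We obtain independent B-processes $\mathbf A',\mathbf B'$, weakly close to $\mathbf A,\mathbf B$, with
$$\bar H(\mathbf X)-5\epsilon\le\bar H(\mathbf A'\wedge\mathbf B')\le\bar H(\mathbf A')+\bar H(\mathbf B')\le\bar H(\mathbf X).\tag{C-2}$$

We next close the entropy gap. Let $\mathbf A''$ be the XOR of $\mathbf A'$ with independent i.i.d. Bernoulli$(\eta)$ noise. Its entropy rate is continuous in $\eta$. Conditioning on the past of $\mathbf A'$ and using the concavity of $h$ gives
$$\bar H(\mathbf A'')\ge(1-2\eta)\bar H(\mathbf A')+2\eta.$$
Because $a>1/2$, weak closeness keeps $\bar H(\mathbf A')$ below $(1+h(a))/2<1$. So some $\eta=O(\epsilon)$ gives
$$\bar H(\mathbf A'')+\bar H(\mathbf B')=\bar H(\mathbf X).$$

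By (C-2) and F2, $\mathbf X$ has a joining with $\mathbf A'\wedge\mathbf B'$ whose disagreement probability is below $\gamma$. Extend it to a joining of $\mathbf X$ with $(\mathbf A',\mathbf A'',\mathbf B')$. Both marginals are ergodic, so we may pass to an ergodic component with the same marginals and the same bound. In it,
$$\Pr(X_1\ne A_1'')<\gamma+\eta+\Pr(A_1'=1,B_1'=0),$$
$$\Pr(X_1\ne B_1')<\gamma+\Pr(A_1'=0,B_1'=1).$$
The last terms are as close as we wish to $a-\pi$ and $\pi/a-\pi$. So the two error probabilities are below $D_1$ and $D_2$ when the parameters are small.

The B-processes $\mathbf X$ and $(\mathbf A'',\mathbf B')$ have equal entropy rates. By F3, they have a joining that keeps both strict inequalities and in which each is a factor of the other. Take $(\mathbf Y,\mathbf Z)=(\mathbf A'',\mathbf B')$ in that joining. ∎

*Proof of (b).* For factors, $\bar H(\mathbf X)=\bar H(\mathbf Y,\mathbf Z)+\bar H(\mathbf X|\mathbf Y,\mathbf Z)$. The hypothesis therefore says that $\bar I(\mathbf Y;\mathbf Z)=0$. Apply (A-1) to the K-source $\mathbf Y$ with $U=Z^{km}$:
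$$I(Y^m;Z^m)\le\gamma_\ell+\frac\ell k\,I(Y^{km};Z^{km}).$$
Letting first $k$ and then $\ell$ tend to infinity shows that $\mathbf Y$ and $\mathbf Z$ are independent.

Let $e$ be the total number of errors that $Y^2$ and $Z^2$ make on $X^2$. It is at least the Hamming distance between $Y^2$ and $Z^2$. There are three cases.

- If exactly one of these two words is constant, then $e\ge1$.
- If neither is constant, they are opposite with conditional probability $1/2$, by independence and because stationarity makes 01 and 10 equally likely. The conditional mean of $e$ is then at least 1.
- If both are constant, then $e=2$ whenever $X_1\ne X_2$.

Hence $\mathrm Ee\ge\Pr(X_1\ne X_2)$. Since $\mathrm Ee=2\Pr(X_1\ne Y_1)+2\Pr(X_1\ne Z_1)$, the bound follows. ∎
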